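# FULLY DYNAMIC MONOTONE SUBMODULAR MAXIMIZATION OVER A MATROID OF MODERATE RANK: RATIO $1/2-\epsilon$ TAKES $\widetilde\Theta(\sqrt n)$ WORST-CASE QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the cost of maintaining a nearly $1/2$-approximate maximizer of a normalized monotone submodular function over a matroid of rank at most $k$. For a known bound $n$ on the length of an oblivious sequence of insertions and deletions, we give a randomized algorithm with $\mathbb E[f(X_t)]\ge(1/2-\epsilon)\mathrm{OPT}_t$ at each fixed time. Every update uses

$$O_\epsilon\big(\sqrt n\,\log(2n)\log(2k)+k^{3/2}\log^{3/2}(2k)\big)$$

value and independence queries. Conversely, ratio $0.488$ requires $\Omega(\sqrt n/\log^3 n)$ queries at some update, even for laminar matroids of rank $O(\log n)$ and without deletions. Thus, for $C\log n\le k\le n^{1/3}$, every fixed ratio in $[0.488,1/2)$ has worst-case query complexity $\widetilde\Theta(\sqrt n)$. Ratio $0.516$ already requires a nearly linear number of queries at some update. The lower bounds concern individual updates, not amortized cost. The algorithm runs continuous greedy on the old elements and then revises its steps in reverse order using the new ones.

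## 1 INTRODUCTION

For a monotone submodular objective and a matroid constraint, the greedy algorithm finds half of the optimum (Fisher et al., 1978). When elements come and go, one would like to keep a solution of this quality without reading the whole ground set after each change. Under a cardinality constraint, polylogarithmically many amortized queries maintain ratio $1/2-\epsilon$ (Lattanzi et al., 2020). Dynamic algorithms for general matroids have stayed well below this value. Anonymous (2026) and Banihashem et al. (2026) reach $1/4-\epsilon$ with polylogarithmic amortized cost. Gao et al. (2026) reach $0.3178-\epsilon$ with cost polynomial in the rank.

This leaves two basic questions. Can ratio $1/2-\epsilon$ be maintained over a matroid at sublinear cost? If so, what does it cost?

We answer both for worst-case query complexity and ranks between $C\log n$ and $n^{1/3}$, where $C$ is an absolute constant. Against an oblivious adversary, $\widetilde O_\epsilon(\sqrt n+k^{3/2})$ queries per update suffice (Theorem 3). The $\sqrt n$ term is necessary, up to logarithmic factors, for every ratio of at least $0.488$ (Theorem 8). The ratio is also close to the best possible: in this range of ranks, the supremum of the ratios attainable with $n^{1-\Omega(1)}$ worst-case queries lies in $[0.5,0.516]$.

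Table 1: Dynamic monotone submodular maximization over a matroid. Our lower bounds use rank $O(\log n)$. That of Chen & Peng needs $k=\Omega(\log n)$.

| Result | Ratio | Queries per update | Measure |
|---|---|---|---|
| Anonymous (2026); Banihashem et al. (2026) | $1/4-\epsilon$ | polylogarithmic | amortized |
| Gao et al. (2026) | $0.3178-\epsilon$ | $\widetilde O_\epsilon(k^3)$ | amortized |
| Chen & Peng (2022) | $0.584$ | $\Omega(n/k^3)$ | amortized |
| **Theorem 3** | $1/2-\epsilon$ | $\widetilde O_\epsilon(\sqrt n+k^{3/2})$ | worst case |
| **Theorem 8** | $0.488$ | $\Omega(\sqrt n/\log^3n)$ | worst case |
| **Theorem 8** | $0.516$ | $\Omega(n/\log^4n)$ | worst case |

**Related work.** The optimal offline ratio is $1-1/e$, attained by continuous greedy (Călinescu et al., 2011). The dynamic ratios $1/4$ and $0.3178$ come from the streaming algorithms of Chakrabarti & Kale (2015) and Feldman et al. (2022). Chen & Peng (2022) prove polynomial amortized lower bounds above $1/2$. Their instances use a cardinality constraint, so they cannot give hardness below $1/2$. A recent preprint (arXiv:2612.11684) addresses the optimal single-pass ratio for matroids under a memory bound. We do not use it.

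Chen & Peng also maintain $1-1/e-\epsilon$ under insertions alone, with $k^{\widetilde O(1/\epsilon^2)}\log n$ amortized queries. Our hard sequences contain only insertions, so an amortized version of Theorem 8 would need different sequences.

**Technique overview.** We summarize the ground set once every $\sqrt n$ updates. After each update, we combine the summary with the $\widetilde O(\sqrt n)$ elements it does not account for. The main idea is the order in which they are combined. Here is an informal version without deletions.

Run continuous greedy on the old elements for one unit of time. Record the independent set chosen at each moment, with its marginal gains as frozen weights. Then visit these sets *from last to first*, letting new elements compete with the recorded ones for a place in each set. When the set of time $\sigma$ is revised, everything chosen before $\sigma$ is still present. So the frozen weights still bound the cost of removing a recorded element. They also still certify the old elements that were left out. The weight of the revised set is therefore at least $\mathrm{OPT}$ minus the current value. The revised weights integrate to at most the final value, which gives $\mathrm{OPT}\le2\,\mathrm{ALG}$.

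The implementation uses several known tools. Decreasing thresholds are from Badanidiyuru & Vondrák (2014). Evaluating a fractional solution exactly through a few bundles follows Buchbinder & Feldman (2025). Keeping deleted acceptances in a weighted-span certificate is the idea of Anonymous (2026), the starting point of this work. Sampling in inverse proportion to the marginal gain follows Zhang et al. (2022).

The lower bound inserts three batches of decreasing size. Each batch hides a few valuable elements, as in Feldman et al. (2023) and Chen & Peng (2022). In our instance the matroid also has a hidden structure. Ordinary old elements either compete with the next batch for capacity or duplicate its value. The hidden elements do neither. By the time this can be detected, too few updates remain to search for them. We make the hiding exact by the smoothing method of Vondrák (2013).

**Paper structure.** Section 2 fixes the model. Sections 3 and 4 describe and analyze the algorithm. Section 5 proves the lower bounds, and Section 6 concludes.

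## 2 PRELIMINARIES

**Matroid.** The matroid $\mathcal M=(\mathcal V,\mathcal I)$ is fixed and has rank at most a known $k$. We write $A+e$ for $A\cup\{e\}$. The span $\mathrm{Span}(A)$ is taken in the full ground set. A *laminar* matroid is given by upper bounds on $|S\cap A|$, for $A$ in a family whose members are pairwise nested or disjoint.

**Dynamic submodular maximization.** The function $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ is fixed, monotone and submodular, with $f(\varnothing)=0$. For any set function $g$, write $g(A\mid B)=g(A\cup B)-g(B)$.

Starting from the empty set, at most $n$ updates insert or delete one element each. The bound $n$ is known, and the sequence is independent of the algorithm's coins. A reinserted element is treated as a new parallel copy. Let $V_t$ be the set of *live* elements after update $t$, and let $\mathrm{OPT}_t$ be the largest value of an independent subset of $V_t$. The algorithm must output an independent $X_t\subseteq V_t$. It has *ratio* $\rho$ if $\mathbb E[f(X_t)]\ge\rho\,\mathrm{OPT}_t$ for every $t$. We count value and independence queries, which may contain only live elements.

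For $x\in[0,1]^{\mathcal V}$, let $F(x)$ be the expected value of a random set containing each $e$ independently with probability $x_e$.

**Lemma 1 (Rounding).** *Let $x$ be the average of the indicator vectors of $m$ independent subsets of $V_t$. Then $F(x)\le\mathrm{OPT}_t$. For $0<\delta<1$, one can draw an independent subset $S$ of their union with $\mathbb E[f(S)]\ge(1-\delta)F(x)$, using $O(m^2k+mk^{3/2}\log^{3/2}(2mk/\delta))$ independence queries on this union.*

The first claim is due to Călinescu et al. (2011). The second is the rounding theorem of Kobayashi & Terao (2024), which is stated for a convex combination of bases. The $m^2k$ term pays for extending each set to a base of the union. This extension cannot decrease $F$.

## 3 ALGORITHM

Fix $0<\epsilon\le1/10$ and set

$$m=\lceil7/\epsilon\rceil,\qquad\delta=1/m,\qquad s=\lceil\sqrt n\rceil,\qquad\beta=\delta^2/(2s).$$

On insertion we query $\{e\}$ in both oracles. We ignore $e$ if it is a loop or has value zero; this does not change the optimum. Let $\mu_t$ be the largest singleton value of a remaining live element, so $\mu_t\le\mathrm{OPT}_t$. If no such element exists, we output $\varnothing$.

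For $z>0$, let $G(z)$ be the set of integer powers of $1+\delta$ in $[\delta^2z/k,\ \delta z]$. It has $O(m\log(mk))$ members.

**Layers and bundles.** We work with triples $(e,j,c)$, where $e$ is an element and $j,c\in[m]$. The triple belongs to *layer* $j$ and to *bundle* $(j,c)$. It is live if $e$ is live. A set of triples in one layer is *independent* if its elements are distinct and independent in $\mathcal M$. Spans refer to the underlying elements.

Activate each of the $m^2$ bundles independently with probability $\delta$. For a set $U$ of triples, let $A(U)$ be the set of elements occurring in an active triple of $U$, and define

$$\Psi(U)=\mathbb E[f(A(U))].$$

The function $\Psi$ is normalized, monotone and submodular. It is evaluated exactly with $2^{m^2}$ value queries. A single triple $(e,j,c)$ has value $\delta f(\{e\})$.

**Lemma 2 (Bundles).** *Let $U$ be a set of triples, and let $U^{(j)}$ be its part in layer $j$.*

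*(a) If every layer of $U$ is independent and $x$ is the average of their indicator vectors, then $\Psi(U)\le F(x)$.*

*(b) For every set $O$ of elements and every $j$,*

$$\frac1m\sum_{c=1}^m\sum_{o\in O}\Psi((o,j,c)\mid U)\ \ge\ \delta\Big(f(O)-\Psi(U)-\Psi\big(U^{(j)}\mid U\setminus U^{(j)}\big)\Big).$$

*Proof.* (a) Let $g$ be submodular, and sample each member of a set $B$ independently with probability $\delta$. Expanding the value into ordered marginals shows that its expectation is at least $(1-\delta)g(\varnothing)+\delta g(B)$. Hence replacing each bundle's coin by independent coins for its triples cannot decrease the expected value. Each element $e$ is then present independently, with probability at most $x_e$. Monotonicity gives (a).

(b) Let $B_c$ be the part of $U$ in bundle $(j,c)$. Let $\Psi_c$ be the expectation of $f(A(U))$ given that this bundle is active. By submodularity and monotonicity, the inner sum is at least $\delta(f(O)-\Psi_c)$. Since $\Psi(U)=\delta\Psi_c+(1-\delta)\Psi(U\setminus B_c)$, we have

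$$\Psi_c\le\Psi(U)+m\Psi(B_c\mid U\setminus B_c).$$

Average over $c$, and use $\sum_c\Psi(B_c\mid U\setminus B_c)\le\Psi(U^{(j)}\mid U\setminus U^{(j)})$. ∎

**Building a summary.** At each time $is$, for $i=0,1,\dots$, take a snapshot of the live set. Its summary is built during updates $is+1,\dots,(i+1)s$ and used during updates $(i+1)s+1,\dots,(i+2)s$. The first $s$ updates use the empty summary of time $0$.

Set aside the $2s+1$ snapshot elements of largest singleton value, and let $\mu$ be the smallest of their values. The other snapshot elements form the *core*. If there are no other elements, set aside the whole snapshot, put $\mu=0$, and leave $Y$ and $R$ below empty. At most $2s$ deletions occur before the summary is retired. Thus $\mu\le\mu_t$ whenever it is used.

BUILD produces a set $Y$ of accepted triples, with layers $Y_j$ and frozen weights $w$. It also produces a residual set $R$ of postponed elements. The operation $\mathrm{live}(\cdot)$ keeps the triples that are live when it is executed.

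**Algorithm 1** BUILD

```
Y ← ∅;  R ← ∅
for j = 1, …, m do
  for a ∈ G(μ), in decreasing order, do
    for each core element e and each c ∈ [m] do
      if e is live and e ∉ R then
        x ← (e, j, c);  g ← Ψ(x | live(Y))
        if g ≥ a and live(Y_j) + x is independent then        ▷ a trial
          with probability min{1, β(w(Y) + μ)/g}:
            add x to Y_j;  w(x) ← g
          otherwise:
            add e to R
```

The iterations of the innermost loop form a fixed list. We spread this list evenly over the $s$ updates.

**The reverse sweep.** At time $t$, split the summary in use into its live part $L$ and its deleted part $D=Y\setminus L$. Subscripts such as $L_j$ and $D_{\le j}$ select layers. Let $C_t$ consist of the live elements that were set aside, belong to $R$, or were inserted after the snapshot.

SWEEP replaces each layer $L_j$ by a new layer $Z_j$. The newly chosen triples of $Z_j$ form $T_j$. Each call starts from the stored summary and leaves it unchanged.

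**Algorithm 2** SWEEP

```
S_m ← L
for j = m, m−1, …, 1 do
  Z_j ← ∅;  T_j ← ∅
  for a ∈ G(μ_t), in decreasing order, do
    for each x ∈ L_j with w(x) ≥ a, not yet examined, do
      if Z_j + x is independent then add x to Z_j
    for each e ∈ C_t and each c ∈ [m] do
      x ← (e, j, c);  g ← Ψ(x | S_j ∪ T_j)
      if g ≥ a and Z_j + x is independent then
        add x to Z_j and to T_j;  w(x) ← g
  S_{j−1} ← (S_j \ L_j) ∪ Z_j
return a set among S_0, …, S_m that maximizes Ψ
```

**Reporting a solution.** If $|R|>4sm^3\ln(1+n)$, we skip the sweep and output $\varnothing$. Otherwise we run SWEEP. The returned set has $m$ live independent layers. We round their average by Lemma 1 to obtain $X_t$.

**Theorem 3 (Ratio $1/2-\epsilon$).** *Let $f$ be normalized, monotone and submodular, let the matroid have rank at most $k$, and let $0<\epsilon\le1/10$. On every oblivious sequence of at most $n$ updates, with $n$ known, the algorithm outputs live independent sets with $\mathbb E[f(X_t)]\ge(1/2-\epsilon)\mathrm{OPT}_t$ for every $t$. For every outcome of its coins, each update uses at most*

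$$2^{O(1/\epsilon^2)}\sqrt n\,\log(2n)\log(2k)+O\big(\epsilon^{-2}k^{3/2}\log^{3/2}(2k)\big)$$

*queries, all on live elements.*

## 4 ANALYSIS

Fix a time $t$ with $\mathrm{OPT}_t>0$ and an optimal set $O$ containing no ignored element. For the analysis, we run SWEEP even when the residual is too large. Put $Z=\bigcup_jZ_j$, $T=\bigcup_jT_j$, and

$$M=\max_{0\le j\le m}\Psi(S_j).$$

Lemmas 1 and 2(a) give $M\le\mathrm{OPT}_t$.

### 4.1 ANALYSIS OF THE APPROXIMATION GUARANTEE

We compare layer $j$ with the optimum at the set

$$U_j=S_j\cup T_j\cup D_{\le j}.$$

Since $S_j=L_{\le j}\cup Z_{>j}$, the set $U_j$ contains all of $Y_{\le j}$. This is where the reverse order matters. The algorithm never queries $U_j$.

**Lemma 4 (Accounting for the sweep).** *We have $w(L)\le M$ and $w(Z)\le M$. For every $j$,*

$$\Psi(U_j)\le M+w(T_j)+w(D),\qquad\Psi\big(U_j^{(j)}\mid U_j\setminus U_j^{(j)}\big)\le w(Y_j)+w(T_j).$$

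*Proof.* Order $Y$ by acceptance time. The weight $w(x)$ is the marginal of $x$ over those predecessors that were live at its acceptance. Hence it is at least the marginal of $x$ over all its predecessors in $Y$.

For $x\in L$, let $\hat w(x)$ be its marginal over its predecessors in $L$. Then $\hat w(x)\ge w(x)$, so $M\ge\Psi(L)=\hat w(L)\ge w(L)$.

Let $E_j=L_j\setminus Z_j$. Then $S_{j-1}\cup E_j=S_j\cup T_j$, and this set has value $\Psi(S_j)+w(T_j)$. Add the members of $E_j$ to $S_{j-1}$ in acceptance order. Each finds all its predecessors in $L$ present, so the total gain is at most $\hat w(E_j)$. Therefore

$$\Psi(S_{j-1})\ge\Psi(S_j)+w(T_j)-\hat w(E_j).$$

Summing over $j$ gives $\Psi(S_0)\ge w(T)+\hat w(L\cap Z)\ge w(Z)$.

Next add $D_{\le j}$ to $S_j\cup T_j$ in acceptance order. Each triple finds all its predecessors in $Y$ present, so the gain is at most $w(D)$. This bounds $\Psi(U_j)$.

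Finally, $U_j^{(j)}=Y_j\cup T_j$. Add first $Y_j$ and then $T_j$ to the rest of $U_j$, each in acceptance order. Every triple gains at most its weight. ∎

**Lemma 5 (Weighted-span certificate).** *For all $j,c\in[m]$,*

$$\sum_{o\in O}\Psi((o,j,c)\mid U_j)\le(1+\delta)\big(w(Z_j)+w(D_j)+\delta^2\mu_t\big).$$

*Proof.* Let $g_o=\Psi((o,j,c)\mid U_j)$. Elements with $g_o<(1+\delta)\delta^2\mu_t/k$ contribute at most $(1+\delta)\delta^2\mu_t$ in total. For every other $o$, let $a_o$ be the largest power of $1+\delta$ not exceeding $g_o$. Then $a_o\in G(\mu_t)$. We claim that

$$o\in\mathrm{Span}\{x\in Z_j\cup D_j:w(x)\ge a_o\}.\tag{1}$$

Suppose $o\in C_t$. SWEEP examined $(o,j,c)$ at threshold $a_o$, when its marginal was at least $g_o$. It was not accepted, because $g_o>0$. So $o$ was spanned by the current $Z_j$, all of whose weights were at least $a_o$.

Suppose $o\notin C_t$. Then $o$ is a core element outside $R$, and it was live throughout BUILD. Since $f(\{o\})\le\mu\le\mu_t$, we have $a_o\in G(\mu)$. BUILD examined $(o,j,c)$ at this threshold. Its marginal was at least $g_o$, because $Y_{\le j}\subseteq U_j$. No trial occurred: a trial would have put $o$ in $R$ or made $g_o=0$. So $o$ was spanned by members of $Y_j$ of weight at least $a_o$. Each of them either belongs to $D_j$ or is spanned by $Z_j$ when SWEEP finishes threshold $a_o$. This proves (1).

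As $O$ is independent, (1) gives, for every $b>0$,

$$|\{o:a_o\ge b\}|\le|\{x\in Z_j\cup D_j:w(x)\ge b\}|.$$

Integrating over $b$ yields $\sum_oa_o\le w(Z_j)+w(D_j)$. Now use $g_o<(1+\delta)a_o$. ∎

**Lemma 6 ($1/2$-approximation certificate).** *For every outcome,*

$$(1-\delta-\delta^2)\,\mathrm{OPT}_t\le(2+4\delta)M+(2+2\delta)w(D).$$

*Proof.* Apply Lemma 2(b) to $U_j$, and substitute Lemmas 4 and 5:

$$\delta\big(\mathrm{OPT}_t-M-w(D)-w(Y_j)-2w(T_j)\big)\le(1+\delta)\big(w(Z_j)+w(D_j)+\delta^2\mathrm{OPT}_t\big).$$

Sum over the $m=1/\delta$ layers. Then use $w(T)\le w(Z)\le M$ and $w(Y)\le M+w(D)$. ∎

**Lemma 7 (Deletion loss and residual size).**

$$\mathbb E[w(D)]\le\frac{2\delta}{1-\delta}\mathrm{OPT}_t,\qquad\mathbb E[|R|]\le4sm^2\ln(1+n).$$

*Proof.* At most $2s$ core elements are deleted by time $t$, and this set does not depend on the coins. An element has at most one trial per layer. Indeed, after a trial it is either in $R$ or blocked by its own accepted triple.

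Let $W$ be the total accepted weight just before a trial. Given the past, the expected weight accepted in that trial is at most $\beta(W+\mu)$. Also, $W$ is at most the final $w(Y)$. Summing over the trials of deleted elements gives

$$\mathbb E[w(D)]\le2sm\beta\,\mathbb E[w(Y)+\mu]\le\delta\big(2\,\mathrm{OPT}_t+\mathbb E[w(D)]\big).$$

This is the first claim.

For the second, note that each weight is at most $\delta\mu$ and each layer has at most $n$ triples. So $\ln(W+\mu)$ rises by at most $\ln(1+n)$ during BUILD. Consider a trial with marginal $g$ and acceptance probability below one. Since $g\le W+\mu$, its expected increase of this logarithm is

$$\frac{\beta(W+\mu)}g\ln\Big(1+\frac g{W+\mu}\Big)\ge\frac\beta2.$$

Only such trials add elements to $R$. Their expected number is at most $2\ln(1+n)/\beta$. ∎

Since $\delta\le1/10$ and $M\le\mathrm{OPT}_t$, Lemmas 6 and 7 give $\mathbb E[M]\ge(1/2-5\delta)\mathrm{OPT}_t$. By Markov's inequality, the sweep is skipped with probability at most $\delta$. This loses at most $\delta\,\mathrm{OPT}_t$. By Lemmas 1 and 2(a), rounding loses at most another $\delta\,\mathrm{OPT}_t$. Hence

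$$\mathbb E[f(X_t)]\ge(1/2-7\delta)\mathrm{OPT}_t\ge(1/2-\epsilon)\mathrm{OPT}_t.$$

### 4.2 WORST-CASE QUERY COMPLEXITY ANALYSIS

BUILD has $O(nm^3\log(mk))$ inner iterations, each costing $O(2^{m^2})$ queries. They are spread over $s$ updates, and only one summary is under construction at a time.

Whenever SWEEP runs, $|C_t|=O(sm^3\log(2n))$. It examines $O(|C_t|m^3\log(mk))$ candidate triples, at cost $O(2^{m^2})$ each. It also tests at most $mk$ old triples for independence and evaluates $m+1$ states. Adding the rounding cost from Lemma 1 gives the bound in Theorem 3. All queried sets are live by construction. ∎

## 5 LOWER BOUNDS

**Theorem 8 (Necessary queries).** *There is a constant $C$ such that the following holds for all large $n$. Consider a randomized algorithm for monotone submodular maximization over laminar matroids of rank at most $C\log n$, on sequences of at most $n$ insertions. Suppose that, on every instance, each update uses at most $Q\ge1$ queries in expectation.*

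*(a) If the algorithm has ratio $0.488$, then $Q=\Omega(\sqrt n/\log^3n)$.*

*(b) If it has ratio $0.516$, then $Q=\Omega(n/\log^4n)$.*

We use $p=3$ batches for (a) and $p=2$ for (b). Fix rationals $b_1,\dots,b_{p-1}\in(0,2/5]$, to be chosen in Lemma 11. Put $b_p=0$ and

$$a_i=1-b_i,\qquad r_i=b_i/a_i,\qquad\pi_i=b_1\cdots b_{i-1}.$$

Let $\gamma\in(0,1/10)$ be a small constant. Constants in $O(\gamma)$ depend only on $p$ and the $b_i$.

### 5.1 THE OBJECTIVE

Batch $i$ has three coordinates $(u_i,v_i,y_i)$; the coordinate $v_p$ is absent and is read as zero. Define

$$P_p=\Big(1-\frac{y_p}{\pi_p}\Big)\exp\Big(-\frac{u_p}{\pi_p}\Big),$$

$$P_i=b_i\Big(1-\frac{y_i}{a_i\pi_i}\Big)\exp\Big(-\frac{r_iv_i}{b_i\pi_i}\Big)+a_i\exp\Big(-\frac{r_iu_i}{a_i\pi_i}\Big)P_{i+1}\qquad(i<p),$$

and let $\Phi=1-P_1$. Write $|x|$ for the sum of all coordinates of $x$. We work on the compact convex set

$$\mathcal D=\{x\ge0:\ |x|\le2/\gamma,\ y_i\le a_i\pi_i\text{ for all }i\}.$$

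Consider nonnegative functions whose first partial derivatives are nonpositive and whose second partial derivatives are nonnegative. They are closed under sums and products, so each $P_i$ is such a function on $\mathcal D$. Thus $\Phi$ has nonnegative first and nonpositive second partial derivatives. Also $\Phi(0)=0$, and $\Phi=1$ when $y_i=a_i\pi_i$ for every $i$.

Let $\Pi_i$ replace $(u_i,v_i,y_i)$ by $(a_iz,b_iz,0)$, where $z=u_i+v_i+y_i$, and leave the other batches unchanged. This linear map is idempotent and preserves $\mathcal D$. Its matrix is nonnegative, with column sums one. Put

$$q_i(x)=\|x-\Pi_ix\|_2^2+\Big(\sum_{j>i}(u_j+v_j+y_j)\Big)^2.$$

If $x\in\mathcal D$ and $q_i(x)=0$, then *the partial derivatives of $\Phi$ in the coordinates of batch $i$ are all equal*. For $i<p$ we have $P_{i+1}=1$ there, and all three derivatives of $P_i$ equal $-(r_i/\pi_i)\exp(-r_iz/\pi_i)$. For $i=p$, both derivatives of $P_p$ equal $-\exp(-z/\pi_p)/\pi_p$. The claim follows because $\Phi$ depends on batch $i$ only through $P_i$.

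The next lemma turns this first-order agreement into exact agreement nearby. Let $\varphi(z)=2\gamma z-\gamma^2z^2/4$.

**Lemma 9 (Exact hiding).** *There are a constant $\theta\in(0,\gamma^2]$ and a smooth function $h$ with $h(0)=0$ such that, on $\mathcal D$:*

*(a) all first partial derivatives of $h$ are nonnegative, and all second ones are nonpositive;*

*(b) $|h(x)-\Phi(x)-\varphi(|x|)|\le\gamma^2$;*

*(c) $h(x)=h(\Pi_ix)$ whenever $q_i(x)\le\theta$.*

*Proof.* Start with $g=\Phi$. For $i=p,p-1,\dots,1$, replace $g$ by

$$g_{\rm new}=g-\chi(q_i)H,\qquad H=g-g\circ\Pi_i.$$

Here $\chi(z)=\chi_0(\ln z/\Lambda)$ and $\chi(0)=1$. The fixed smooth function $\chi_0:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. The constant $\Lambda$ is chosen separately in each step.

*Derivatives.* On the face where all batches after $i$ vanish, the earlier steps changed nothing, so $g=\Phi$ there. At a zero of $q_i$ in $\mathcal D$, the derivatives of $g$ in batch $i$ are therefore equal. It follows that $H=0$ and $\nabla H=(I-\Pi_i^{\mathsf T})\nabla g=0$ at such a point.

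Every $x\in\mathcal D$ is within $O(\sqrt{q_i(x)})$ of such a zero: apply $\Pi_i$ and erase the later batches. By Taylor's theorem,

$$H=O(q_i),\quad\nabla H=O(\sqrt{q_i}),\quad\nabla q_i=O(\sqrt{q_i}),\quad\nabla^2q_i=O(1),$$

with constants independent of $\Lambda$. Moreover, $|z\chi'(z)|$ and $|z^2\chi''(z)|$ are $O(1/\Lambda)$, and $z\chi(z)\le\exp(-\Lambda)$. Hence $g_{\rm new}=g+O(1/\Lambda)$. By the product rule, every first or second partial derivative $\partial$ satisfies

$$\partial g_{\rm new}=(1-\chi(q_i))\,\partial g+\chi(q_i)\,\partial(g\circ\Pi_i)+O(1/\Lambda).$$

Each derivative of $g\circ\Pi_i$ is a convex combination of derivatives of $g$ of the same order. Choose $\Lambda$ so that all errors in this step are at most $\gamma^2/(2p)$.

The final $g$ is within $\gamma^2/2$ of $\Phi$. Its first derivatives are at least $-\gamma^2/2$, and its second derivatives are at most $\gamma^2/2$. On $[0,2/\gamma]$ we have $\varphi'\ge\gamma$ and $\varphi''=-\gamma^2/2$. So $h(x)=g(x)+\varphi(|x|)$ satisfies (a) and (b).

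*Invariance.* After step $i$, we have $g(x)=g(\Pi_ix)$ whenever $q_i(x)\le\exp(-2\Lambda)$. A subsequent step $j<i$ preserves this property, because $\Pi_j$ commutes with $\Pi_i$, $q_j\circ\Pi_i=q_j$, and $q_i\circ\Pi_j=q_i$. Finally, $|\Pi_ix|=|x|$. This gives (c) for small enough $\theta$. ∎

### 5.2 THE RANDOM INSTANCE

Take $k=\Theta(\log n)$, with a sufficiently large constant, such that every $a_i\pi_ik$ is an integer. Put

$$B=\big\lfloor(n/(pk^2))^{1/(p-1)}\big\rfloor,\qquad N_i=k^2B^{p-i}.$$

Insert batches $1,\dots,p$ in order, where batch $i$ has $N_i$ elements. *Period $i$* consists of the updates that insert batch $i$.

**Classes and special elements.** An element of batch $i$ tosses independent coins at stages $j=i,\dots,p$. The stage-$j$ coin succeeds with probability $a_j$. The element's *class* is the first stage that succeeds; it exists because $a_p=1$.

Among the elements of batch $i$ and class $i$, choose a uniformly random subset of size $a_i\pi_ik$ and call its members *special*. Since $a_i\ge3/5$, with probability $1-o(1)$ there are at least $N_i/2$ elements to choose from, for every $i$. If this fails, declare no element special.

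**Matroid.** A set is independent if it has

- at most $(\pi_j+(j-1)\gamma)k$ elements of class at least $j$, for each $j\le p$; and
- at most $(a_j\pi_j+j\gamma)k$ elements of class exactly $j$, for each $j<p$.

This is a laminar matroid of rank at most $k$.

**Function.** Given a set $S$, define $x(S)$ as follows. Among its elements of batch $i$, let $ky_i$ count the special ones, $ku_i$ the others of class $i$, and $kv_i$ those of class above $i$. Set

$$f(S)=\min\{1,h(x(S))\}\ \text{ if }|S|\le2k/\gamma,\qquad f(S)=1\ \text{ otherwise}.$$

Since $\varphi(1/\gamma)=7/4$, we have $f(S)=1$ whenever $|S|\ge k/\gamma$. Monotonicity and submodularity need only be checked on quadruples $S$, $S+e$, $S+e'$, $S+e+e'$. They are trivial for $|S|\ge k/\gamma$ and follow from Lemma 9(a) otherwise. Also $f(\varnothing)=0$.

The set of all special elements is independent, because $\sum_{i\ge j}a_i\pi_i=\pi_j$. So, with probability $1-o(1)$, the final optimum is at least $1-\gamma^2$.

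Let $\lambda$ be the minimum of $P_1$ over nonnegative points with all $y_i=0$ that satisfy

$$u_i\le a_i\pi_i,\qquad v_i+\sum_{j>i}(u_j+v_j)\le\pi_{i+1}\qquad(i<p).\tag{2}$$

**Lemma 10 (The special elements stay hidden).** *If $Q\le\gamma^3B/k^2$, then the final output $X$ satisfies $\mathbb E[f(X)]\le1-\lambda+O(\gamma)+o(1)$. The expectation is over the instance and the algorithm's coins.*

*Proof.* We compare the real run with a *reference run* that has the same coins. In period $i$, the reference run receives the following answers.

- A value query $S$ receives $1$ if $|S|\ge k/\gamma$. Otherwise it receives $\min\{1,h(\Pi_ix^\circ(S))\}$, where $x^\circ(S)$ is computed as if no element were special.
- An independence query is checked only against the constraints "class at least $j$" for $j\le i$ and "class exactly $j$" for $j<i$.

Halt the reference run if it names an element not yet inserted, or exceeds $QN_i/\gamma$ queries in some period $i$. Treat the final output as one additional value query. Period $i$ then involves at most $2QN_i/\gamma$ sets, so the total number of sets is polynomial in $n$.

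Through period $i$, the reference answers depend only on the class coins of stages below $i$. They never depend on the choice of special elements. We bound three failure events for a set $S$ queried in period $i$.

*First, $|S|<k/\gamma$ and $S$ contains a special element of an earlier batch.* Condition on all classes. An element of an earlier batch is special with probability at most $2k/(BN_i)$. Over all of period $i$, this event has probability at most

$$\frac{2QN_i}\gamma\cdot\frac k\gamma\cdot\frac{2k}{BN_i}\le4\gamma.$$

*Second, $|S|<k/\gamma$ and $q_i(x(S))>\theta$.* No later batch has arrived. The stage-$i$ coins are independent of $S$, so the class-$i$ count among its batch-$i$ elements is binomial with parameter $a_i$. Given all classes, its number of special batch-$i$ elements is hypergeometric, with mean at most $2k^2/(\gamma N_i)\le2/\gamma$. The event requires one of these counts to deviate from its mean by $\Omega(\sqrt\theta\,k)$. By Hoeffding's inequality, its probability is $\exp(-\Omega(\theta\gamma k))$.

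*Third, $S$ passes the reference independence test but is dependent.* Such a set has at most $(\pi_i+(i-1)\gamma)k$ elements of class at least $i$. Their coins at stages $i,i+1,\dots$ are independent of $S$. For $j\ge i$, the expected number of elements of class at least $j$ is thus at most $(\pi_j+(i-1)\gamma)k$. For class exactly $j$ it is at most $(a_j\pi_j+(i-1)\gamma)k$. Every unchecked constraint therefore has expected slack at least $\gamma k$, and fails with probability $\exp(-\Omega(\gamma^2k))$.

With the constant in $k=\Theta(\log n)$ large enough, a union bound makes the last two events have total probability $o(1)$.

Suppose no failure occurs. For each value query of size below $k/\gamma$ we then have $\Pi_ix(S)=\Pi_ix^\circ(S)$. By Lemma 9(c), its reference answer is correct. All other answers are correct too, so the two runs coincide until the reference run ends. By Markov's inequality, the real run exceeds some period's budget with probability at most $p\gamma$.

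Hence, with probability $1-O(\gamma)-o(1)$, the real output has $y_i=0$ for $i<p$ and $y_p\le\sqrt\theta\le\gamma$. It is independent, so it satisfies (2) up to $p\gamma$. Thus $x(X)$ is within $O(\gamma)$ of the region defining $\lambda$. Since $|x(X)|\le1$, Lemma 9(b) gives $f(X)\le1-\lambda+O(\gamma)$. In the remaining cases, $f(X)\le1$. ∎

### 5.3 THE TWO CONSTANTS

**Lemma 11 (Value without special elements).** *For $p=3$, $b_1=3/11$ and $b_2=3/8$, we have $\lambda>0.5124$. For $p=2$ and $b_1=9/25$, we have $\lambda>0.4849$.*

*Proof.* For positive $c_l$ and positive $t_l$ summing to one, concavity of the logarithm gives

$$\ln\sum_lc_l\exp(-z_l)\ \ge\ \sum_lt_l\ln(c_l/t_l)-\sum_lt_lz_l.\tag{3}$$

In both cases we may take $u_1=a_1$, since $P_1$ is nonincreasing.

For $p=3$, we have $r_1=3/8$ and $r_2=3/5$. Put $W=v_1/\pi_2$, $U=u_2/(a_2\pi_2)$, $V=v_2/\pi_3$ and $Z=u_3/\pi_3$. Then

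$$P_1=\tfrac3{11}\exp\big(-\tfrac38W\big)+\tfrac3{11}\exp\big(-\tfrac38-\tfrac35V\big)+\tfrac5{11}\exp\big(-\tfrac38-\tfrac35U-Z\big).$$

The constraints (2) give $W+\frac58U+\frac38(V+Z)\le1$ and $V+Z\le1$. Use (3) with $t=(192,125,75)/392$. Then

$$392\sum_lt_lz_l=72\Big(W+\tfrac58U+\tfrac38(V+Z)\Big)+48(V+Z)+75\le195.$$

Consequently,

$$\ln\lambda\ge\frac{192\ln\frac{49}{88}+125\ln\frac{1176}{1375}+75\ln\frac{392}{165}-195}{392}>-0.6686,$$

so $\lambda>0.5124$.

For $p=2$, put $V=v_1/\pi_2$ and $Z=u_2/\pi_2$. Then $V+Z\le1$ and

$$P_1=\tfrac9{25}\exp\big(-\tfrac9{16}V\big)+\tfrac{16}{25}\exp\big(-\tfrac9{16}-Z\big).$$

With $t=(16,9)/25$, inequality (3) gives $\ln\lambda\ge\frac7{25}\ln\frac9{16}-\frac9{16}>-0.7237$. So $\lambda>0.4849$. ∎

*Proof of Theorem 8.* In case (a), $1-\lambda<0.4876$. In case (b), $1-\lambda<0.5151$. An algorithm with ratio $\rho$ has $\mathbb E[f(X)]\ge\rho(1-\gamma^2)-o(1)$. For small enough $\gamma$ and large $n$, this contradicts Lemma 10 unless $Q>\gamma^3B/k^2$. Finally, $B=\Theta(\sqrt n/k)$ for $p=3$, and $B=\Theta(n/k^2)$ for $p=2$. ∎

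Theorems 3 and 8 together give the tight bound.

**Corollary 12 (Cost near ratio $1/2$).** *Fix $\rho\in[0.488,1/2)$, and let $C\log n\le k\le n^{1/3}$. On oblivious sequences of $n$ updates, maintaining ratio $\rho$ for monotone submodular maximization over matroids of rank at most $k$ has worst-case query complexity $\widetilde\Theta(\sqrt n)$ per update.*

## 6 CONCLUSION

Over matroids of rank between $C\log n$ and $n^{1/3}$, keeping nearly the greedy guarantee against an oblivious adversary costs $\widetilde\Theta(\sqrt n)$ queries per update in the worst case. Ratio $0.516$ costs a nearly linear number. Three questions are not settled here: whether the $\sqrt n$ lower bound holds for amortized cost, whether the rounding term $k^{3/2}$ can be removed, and where in $[0.5,0.516]$ the worst-case cost becomes nearly linear.
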